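# Tight Limits of Information Coverage in Undirected Degree-Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Information coverage counts both the nodes that a cascade activates and the nodes that it merely informs. Wang et al. proposed maximizing it in place of the influence spread. We determine, up to constant factors, how much this change of objective can gain on simple undirected networks in which every arc into a node of degree $d$ has weight $1/d$. On $n$ nodes, the largest ratio of coverage to influence is $\Theta(n^{2/3})$ in the linear threshold model and $\Theta(n^{7/9})$ in the independent cascade model. Both exceed the ratio of the complete graph. The worst-case coverage loss of an influence-optimal seed is a factor of $\Theta(n^{3/5})$ and $\Theta(n^{5/7})$, respectively. We find this loss for every budget and every weight $\lambda\in[0,1]$ of informed nodes. Finally, the Effective Degree Rank heuristic of Wang et al. has worst-case approximation factor $\Theta(n^{1/3})$ and $\Theta(n^{2/5})$, respectively, over these networks and all budgets.

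## 1. Introduction

A user of a social network may see a message without passing it on. Influence maximization [9] gives no credit for such a user, because it counts only active nodes. Wang et al. [15] therefore introduced *informed nodes*, the inactive neighbours of active nodes. They defined *information coverage* as the expected number of nodes of either kind. For the Independent Cascade (IC) and Linear Threshold (LT) models, they proved hardness and submodularity, and gave a greedy algorithm and a fast heuristic called Effective Degree Rank.

Their work leaves two questions open. How much better can their objective do than influence maximization? And how good a guarantee can their heuristic have?

Without assumptions, the two objectives trivially differ by a factor of order $n$. A star with zero weights is one example. Another is a complete bipartite graph directed from one side to the other, with the weights into each receiving node equal and summing to one. We study the standard setting that excludes both examples: the network is undirected, and each node divides a total weight of one equally among its neighbours.

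The natural candidate for the worst case is then the complete graph. There one seed covers everyone, but activates only $\Theta(n^{1/2})$ nodes in the LT model and $\Theta(n^{1/3})$ in the IC model. We show that it is not the worst case. Larger gaps arise when a cascade first informs many nodes in a sparse region and then dies out inside cliques.

For undirected degree-normalized networks, we make three contributions.

- We find the largest possible ratio of information coverage to influence spread.
- We find the coverage lost by maximizing influence, for every budget $k$ and every weight $\lambda\in[0,1]$. We also find the influence lost by maximizing coverage, in the worst case over budgets.
- We find the approximation factor of Effective Degree Rank for every $k\le n^{1/3}$, and in the worst case over budgets.

Every entry below is both an upper bound and a lower bound, up to absolute constants.

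| Worst-case factor | LT model | IC model |
|---|---|---|
| Coverage over influence | $n^{2/3}$ | $n^{7/9}$ |
| Coverage lost by $k$ influence-optimal seeds | $\min\{n^{3/5}k^{-2/5},(n/k)^{2/3}\}$ | $\min\{n^{5/7}k^{-4/7},(n/k)^{3/4}\}$ |
| Influence lost by coverage-optimal seeds, worst $k$ | $n^{2/3}$ | $n^{7/9}$ |
| Effective Degree Rank, each $k\le n^{1/3}$ | $n^{1/3}$ | $n^{1/3}$ |
| Effective Degree Rank, worst $k$ | $n^{1/3}$ | $n^{2/5}$ |

**Overview.** Section 2 reviews earlier work. Section 3 fixes the model, builds the extremal networks and compares the two objectives. Section 4 gives the limits of the seed selection methods. Section 5 concludes.

## 2. Related Work

Kempe et al. [9] formulated influence maximization, described both models by live arcs, and used degree-normalized weights in their experiments. With these weights the IC model is also called the weighted cascade model. Nearly linear-time $(1-1/e-\epsilon)$-approximations are now known [13, 16]. Slightly better greedy guarantees hold on undirected networks, for symmetric IC probabilities [10] and for the degree-normalized LT model [12]. These results concern active nodes only. Wang et al. [15] add informed nodes, but prove no bound on the gap between the objectives and no guarantee for their heuristic.

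The closest quantitative results are estimates of the influence spread. Schoenebeck and Tao [11] showed that, in our setting, a seed set activates in expectation at most as many further nodes as there are edges leaving it. This yields an $O(\sqrt n)$ factor for Effective Degree Rank when $k=1$. Schoenebeck, Tao and Yu [12] bounded the LT influence of a node in an $m$-clique by $3\sqrt m$, and used cliques to imitate directed edges. Our use of cliques follows their idea. The corresponding IC order $m^{1/3}$ is the expected cluster size of a critical random graph [8]. We know of no earlier example with a larger order of gap than the complete graph.

We also use several standard tools: exploration martingales [4], sums over self-avoiding paths in the LT model [14], first-exit inequalities [7], the BK inequality [3], tree-graph bounds [1] and random Cayley graphs [2]. Lemmas 1(a) and 3 restate known estimates, and we prove them for completeness.

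## 3. Problem Formulation

We first define the objectives and prove two general properties. We then construct networks on which the resulting bounds are tight.

### 3.1 Problem Definition

A *network* is a simple undirected graph on a set $V$ of $n$ nodes. It need not be connected. We write $N(v)$ for the neighbours of $v$, $d_v$ for its degree, $N(S)=\bigcup_{v\in S}N(v)$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. Each edge gives two opposite arcs.

**Definition 1. Degree-Normalized Diffusion.** In the IC model, each arc $(u,w)$ is live independently with probability $1/d_w$. In the LT model, each non-isolated node independently makes one uniformly random incoming arc live. The active set $A$ of a seed set $S$ consists of the nodes reachable from $S$ by live arcs.

**Definition 2. Objectives [15].** The nodes of $A\cup N(A)$ are *covered*. The influence spread, information coverage and weighted information coverage are
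$$\sigma(S)=\mathbb E|A|,\qquad F(S)=\mathbb E|A\cup N(A)|,\qquad W_\lambda(S)=(1-\lambda)\sigma(S)+\lambda F(S),$$
where $\lambda\in[0,1]$. Their maxima over sets of size $k$ are $\sigma_k^*$, $F_k^*$ and $W_{\lambda,k}^*$.

All three functions are monotone and subadditive. To treat the two models together, put
$$r=2\ \text{ in the LT model},\qquad r=3\ \text{ in the IC model}.$$
All hidden constants are absolute. In the lower bounds we may assume that $n$ is large, and we pad smaller networks with isolated nodes.

In both models, arcs with distinct heads are live independently. We also use the following first-exit inequality. For $v\in K\subseteq V$,
$$\sigma(v)\le\sum_{u\in K}\Pr(v\text{ reaches }u\text{ inside }K)\Big(1+\sum_{w\in N(u)\setminus K}\frac{\sigma(w)}{d_w}\Big).\tag{1}$$
To see this, split a simple live path at its first arc leaving $K$. In the LT model, a reachability probability is the sum over simple paths of the product of their arc probabilities, and (1) follows. In the IC model, use the BK inequality [3]: the probability that increasing events occur on disjoint sets of independent arcs is at most the product of their probabilities.

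### 3.2 The Properties of Objective Functions

The first property bounds coverage in terms of influence and volume. Let $B$ be a set of arcs from $S$ to $V\setminus S$. Let $A_B$ be the set of nodes outside $S$ reached by a live path that starts with an arc of $B$ and never returns to $S$. Let $C_B\supseteq A_B$ be the set of nodes outside $S$ that are heads of arcs of $B$ or neighbours of $A_B$.

**Lemma 1.** *In both models:*

*(a) $\mathbb E|A_B|\le|B|$.*

*(b) $\Pr(w\in C_B)\le d_w\Pr(w\in A_B)$ for every node $w$.*

*(c) $\mathbb E|C_B|\le T\,\mathbb E|A_B|+13|B|\sqrt{n/T}$ for every $T\ge1$.*

*In particular, $\mathbb E|C_B|\le14n^{1/3}|B|$, and for every $T\ge1$,*
$$F(S)\le T\sigma(S)+13\operatorname{vol}(S)\sqrt{n/T}.\tag{2}$$

*Proof.* Declare $S$ active and keep a pool of untested arcs, initially $B$. Repeatedly remove an arc $(u,w)$ from the pool and test it. If it is live, activate $w$, discard the other pooled arcs into $w$, and add all arcs from $w$ to inactive nodes. The pool empties after a bounded number of tests. The newly activated nodes then form $A_B$, and the heads of the tested arcs form $C_B$.

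Consider a test into $w$ after $j$ failed tests into $w$. It succeeds with conditional probability $1/t$, where $t=d_w$ in the IC model and $t=d_w-j$ in the LT model. The case $j=0$ proves (b).

A success adds at most $d_w-j-1\le t-1$ arcs. Let $\xi$ indicate success, let $X=t\xi-1$, and let $Y$ be the size of the pool. Then $X$ has conditional mean zero. The sum of $Y$ and the number of newly activated nodes increases by at most $X$. This sum is therefore a supermartingale, which proves (a).

For (c), nodes of degree at most $T$ contribute at most $T\,\mathbb E|A_B|$, by (b). Let $Z\le n$ count the tests so far that were the first test into a node of degree greater than $T$. It remains to bound the final value of $Z$, and we may assume $T\le n$.

Put $\theta=1/\sqrt{nT}$ and $\psi(x)=e^{-x}-1+x\ge0$. At every test, conditionally on the past,
$$\mathbb E e^{-\theta X}=1+\mathbb E\psi(\theta X)\ge1.$$
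The function $\psi(x)/x$ increases for $x>0$, and $\psi(x)\ge x^2/3$ on $[0,1]$. At a test counted by $Z$ we have $t-1\ge t/2\ge T/2$, so
$$\mathbb E\psi(\theta X)\ge\frac{\psi(\theta(t-1))}{t}\ge\frac\theta2\cdot\frac{\theta T}{6}=\frac1{12n}.$$
Let $a=1+1/(12n)$. Since $Y$ increases by at most $X$, the process $e^{-\theta Y}a^{-Z}$ is a submartingale. At the end, therefore, $\mathbb E a^{-Z}\ge e^{-\theta|B|}\ge1-\theta|B|$. Also
$$1-a^{-Z}\ge \frac{Z}{12n+Z}\ge\frac{Z}{13n}.$$
Thus $\mathbb EZ\le13n\theta|B|$, which proves (c). The two consequences follow by taking $T=n^{1/3}$, and by taking $B$ to be all arcs leaving $S$. ∎

The second property says that large degrees force large influence.

**Lemma 2.** *Let $s\ge16$, $\kappa=100s^{r-1}$ and $H=\{v:d_v>s\kappa\}$.*

*(a) If $H\subseteq S$ and $|S|\le2s$, then $\operatorname{vol}(S)\le4\kappa\,\sigma(S)$.*

*(b) If $k\le\min\{s,|H|\}$, or if $|H|\ge100ks^2$, then $\sigma_k^*\ge ks/4$.*

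*Proof.* Put $\kappa_v=\max\{\kappa,d_v/s\}$ and $D_v=d_v+\kappa_v$. Consider a walk that, at $v$, moves to each neighbour with probability $1/D_v$ and stops with probability $\kappa_v/D_v\ge1/(s+1)$. It makes at most $s$ moves in expectation.

At each step, the probability of moving to a given node is at most $1/\kappa$ times the probability of stopping. The walk stops exactly once. Hence the expected number $\Gamma(y,z)$ of moves into $z$, for a walk started at $y$, satisfies
$$\Gamma(y,z)\le1/\kappa,\qquad\sum_z\Gamma(y,z)\le s.\tag{3}$$

For a path $\gamma=(x_0,\dots,x_t)$ with $t\ge0$, define
$$\operatorname{wt}(\gamma)=\prod_{i=1}^t\frac1{D_{x_i}},\qquad P(\gamma)=\frac{\kappa_{x_t}}{D_{x_0}}\operatorname{wt}(\gamma).$$
Thus $P(\gamma)$ is the probability that the walk from $x_0$ follows $\gamma$ and then stops. Call $\gamma$ *short* if it is simple and $t\le4s$. Call it an *$S$-path* if it is short and meets $S$ exactly in $x_0$.

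The walk makes more than $4s$ moves with probability at most $1/4$. By the comparison with stopping, the probability that one of its first $\lfloor4s\rfloor$ moves enters $S$ or a visited node is at most $(4s+|S|)/\kappa$. So for $v\in S$ and $|S|\le2s$,
$$\sum_{S\text{-paths }\gamma\text{ from }v}P(\gamma)\ge\frac34-\frac{6s}{\kappa}\ge0.69.\tag{4}$$

Next we relate paths to influence. Retain each live arc into $w$ independently with probability $d_w/D_w$. A simple path $\gamma$ is then retained with probability $\operatorname{wt}(\gamma)$.

Let $\gamma\ne\gamma'$ be $S$-paths with the same endpoint. Neither is a suffix of the other. They therefore enter the first node $y$ of their longest common suffix by different arcs. In the LT model they cannot both be retained. In the IC model, follow $\gamma'$ backwards from $y$ until it next meets a node $z\in\gamma\cup S$. This segment shares no arc with $\gamma$, and the total weight of all possible segments from $z$ to $y$ is at most $\Gamma(y,z)$. Counting the endpoints of exactly one retained $S$-path gives, for every $S$,
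$$\sigma(S)\ge\sum_{S\text{-paths }\gamma}\operatorname{wt}(\gamma)\,(1-\delta_S(\gamma)).\tag{5}$$
Here $\delta_S=0$ in the LT model, and in the IC model
$$\delta_S(\gamma)=\sum_{y\in\gamma\setminus\{x_0\}}\ \sum_{z\in\gamma\cup S}\Gamma(y,z).$$
If $|S|\le2s$, then (3) bounds the IC value by $24s^2/\kappa<1/2$.

For (a), every nontrivial $S$-path from $v$ ends outside $H$, so $\operatorname{wt}(\gamma)=D_vP(\gamma)/\kappa$. The same holds for the trivial path when $v\notin H$. When $v\in H$, we discard the trivial path, which has $P(\gamma)=1/(s+1)\le1/17$. By (4), the remaining paths from $v$ have total probability at least $1/2$. Now (5) gives $\sigma(S)\ge\sum_{v\in S}D_v/(4\kappa)$.

For (b), let $S$ be a uniformly random $k$-subset of $H$. Let $\pi(\gamma)$ be the probability that $\gamma$ is an $S$-path, and let $\bar\gamma$ be the reversal of $\gamma$. If $\gamma$ starts in $H$, then $\operatorname{wt}(\gamma)=(s+1)P(\bar\gamma)$. If it also ends outside $H$, then $P(\bar\gamma)\ge P(\gamma)$. On short paths with both ends in $H$, reversal is a bijection that preserves $\pi$. Consequently,
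$$\sum_\gamma\pi(\gamma)\operatorname{wt}(\gamma)\ge s\sum_\gamma\pi(\gamma)P(\gamma).\tag{6}$$
If $k\le s$, the last sum is at least $k/2$ by (4). Averaging (5) gives $\mathbb E\sigma(S)\ge ks/4$.

Now suppose $|H|\ge100ks^2$. Every short path starting in $H$ has
$$\pi(\gamma)\ge\frac{k}{|H|}\Big(1-\frac{4sk}{|H|}\Big)\ge0.96\,\frac{k}{|H|}.$$
By (4) applied to singletons, the last sum in (6) is again at least $k/2$. Given that $\gamma$ is an $S$-path, each node outside $\gamma$ lies in $S$ with probability at most $2k/|H|$. In the IC model, (3) therefore bounds the conditional mean of $\delta_S(\gamma)$ by
$$4s\Big(\frac{4s+1}{\kappa}+\frac{2sk}{|H|}\Big)<\frac12.$$
Averaging (5) again gives $\mathbb E\sigma(S)\ge ks/4$. ∎

### 3.3 Extremal Networks

Let $\chi(m)$ be the influence of one node in the complete graph on $m\ge3$ nodes.

**Lemma 3.** $\chi(m)=O(m^{1/r})$.

*Proof.* In the LT model, summing over simple paths gives
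$$\chi(m)=\sum_{t=0}^{m-1}\prod_{i=1}^t\frac{m-i}{m-1}\le\sum_{t\ge0}e^{-t(t-1)/(2m)}=O(\sqrt m).$$

In the IC model, let $a$ be the number of active nodes, and process them one at a time. The $i$th makes at most $m-i$ attempts on inactive nodes. Thus $\mathbb E(a-1)\le\mathbb E\sum_{i=1}^a(m-i)/(m-1)$, which gives $\mathbb E\,a(a-1)\le2m$.

Moreover, $a$ is dominated by the total progeny $\tau$ of a branching process with offspring distribution $\operatorname{Bin}(m-1,\frac1{m-1})$. The total progeny formula [6] gives
$$\Pr(\tau=j)=\tfrac1j\Pr\big(\operatorname{Bin}(j(m-1),\tfrac1{m-1})=j-1\big)=O(j^{-3/2}),$$
uniformly in $m$, since this binomial has variance at least $j/2$. With $J=\lceil m^{2/3}\rceil$, we obtain $\mathbb Ea\le\mathbb E\min\{\tau,J\}+2m/J=O(m^{1/3})$. ∎

We now define a network $G(\kappa,\ell,q,j)$. Here $\kappa\ge256$, $\ell\ge1$ and $q\ge\ell^2$ are powers of two, and $j$ is a positive integer. Put $d=\kappa\ell$ and $D=d+\kappa$. There are three kinds of nodes.

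**Relays.** Take vector spaces $X,Y$ over $\mathbb F_2$ of sizes $d,q$, and a function $\phi:X\to Y$. The $2dq$ relays form the Cayley graph of $\mathbb F_2\times X\times Y$ with generators $(1,x,\phi(x))$, $x\in X$. This graph is simple and $d$-regular. Let $M$ be its adjacency matrix.

The closed walks of length six at a relay correspond to tuples $(x_1,\dots,x_6)$ with $\sum x_i=0$ and $\sum\phi(x_i)=0$. At most $15d^3$ tuples contain every value an even number of times. There are at most $d^5$ other tuples with $\sum x_i=0$. For uniformly random $\phi$, each of these satisfies the second equation with probability $1/q$. We can therefore fix $\phi$ so that $M^6(v,v)\le15d^3+d^5/q\le16d^5/\ell^2$ for every relay $v$. Since the eigenvalues of $M$ lie in $[-d,d]$,
$$M^t(v,v)\le16d^{t-1}/\ell^2\quad(t\ge6).\tag{7}$$
We also have $M^t(v,v)\le d^{t-1}$ for every $t\ge1$, because the last step of a closed walk is determined.

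**Hubs.** Fix $X_0\subseteq X$ of size $\kappa$, and let $U=\mathbb F_2\times X_0\times Y$. Then $|U|=2\kappa q$, and each relay has exactly $\kappa$ neighbours in $U$. Split $U$ as evenly as possible into $j$ parts, and join each part to its own new node, called a hub.

**Sinks.** By Lemma 3, choose $m=\Theta(\kappa^{r/(r-1)})$ with $\kappa\chi(m)/(m-1)\le1/2$. Add $\lceil2dq/m\rceil$ disjoint $m$-cliques, whose nodes are the sinks. Join $2dq$ of the sinks to the relays by a simple $\kappa$-regular bipartite graph.

The network has at most $4\kappa\ell q+m+j$ nodes. Every relay has degree $D$ or $D+1$.

**Lemma 4.** *In $G(\kappa,\ell,q,j)$, a hub has influence at most $2+12q/j$, a relay at most $6(\ell+1)$, and a sink $O(\kappa^{1/(r-1)})$.*

*Proof.* Let $D\alpha$ be the largest influence of a relay. Apply (1) to a hub $h$ with $K=\{h\}$, and to a sink $z$ with $K$ its clique. Arcs inside that clique have probability at most $1/(m-1)$, so
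$$\sigma(h)\le1+d_h\alpha,\qquad\sigma(z)\le\chi(m)(1+\kappa\alpha).$$
Now apply (1) to a most influential relay $v$ with $K=\{v\}$. Its relay neighbours, its possible hub and its sinks give
$$D\alpha\le1+d\alpha+(1+\alpha)+\tfrac12(1+\kappa\alpha).\tag{8}$$
Hence $\alpha\le5/(\kappa-2)\le6/\kappa$, and all three bounds follow. ∎

**Lemma 5.** *Let $A$ be the set of relays reached from the hubs by live paths whose nodes after the first are all relays. The expected number of relays with a neighbour in $A$ is at least $\kappa\ell q/160$.*

*Proof.* Put $Q=\sum_{t\ge0}(M/D)^t$ and $g=Q\mathbf 1_U/D$. The matrix $Q$ is symmetric, with row sums $D/\kappa$. Since $M\mathbf 1_U=\kappa\mathbf 1$, we have
$$\sum_vg(v)=2q,\qquad Mg=\mathbf 1.$$

If $u,u'\in A$, consider their paths in a breadth-first forest grown from the hubs. These paths either share no relay, or share an initial segment ending at a relay $v$. All arcs in their union have distinct heads. A union bound gives the tree-graph estimate
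$$\Pr(u,u'\in A)\le g(u)g(u')+\sum_vg(v)Q(v,u)Q(v,u'),$$
which also holds for $u=u'$.

Let $i\in\{1,2\}$. Using (7) for $t\ge5$ and $d/D=\ell/(\ell+1)$, we get
$$(QM^iQ)(v,v)=\sum_{t\ge0}(t+1)\frac{M^{t+i}(v,v)}{D^t}\le d^{i-1}\Big(15+\frac{16(\ell+1)^2}{\ell^2}\Big)\le79d^{i-1}.$$
Also $g^{\top}M^ig=2qd^{i-1}$. Therefore
$$\mathbb E\big[\mathbf 1_A^{\top}M^i\mathbf 1_A\big]\le160\,q\,d^{i-1}\qquad(i=1,2).\tag{9}$$

Explore $A$ as in Lemma 1, testing only arcs into relays and testing the $2\kappa q$ hub arcs first. These have distinct heads, so all are tested. Every arc from $A$ to a relay outside $A$ is also tested, and there are $d|A|-\mathbf 1_A^{\top}M\mathbf 1_A$ such arcs. Each test succeeds with conditional probability at least $1/(D+1)$. By (9),
$$(D+1)\,\mathbb E|A|\ge2\kappa q+d\,\mathbb E|A|-160q.$$
As $\kappa\ge256$, this gives $\mathbb E|A|\ge q$.

For a relay $w$, let $h_w=|N(w)\cap A|$. Then $\mathbb E\sum_wh_w\ge dq$, while $\mathbb E\sum_wh_w^2\le160dq$ by (9). The Cauchy–Schwarz inequality gives $\mathbb E|\{w:h_w>0\}|\ge dq/160$. ∎

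### 3.4 The Gap Between the Objectives

**Theorem 1.** *Over all undirected degree-normalized networks with $n$ nodes and all nonempty seed sets $S$, the maximum of $F(S)/\sigma(S)$ is $\Theta(n^{2/3})$ in the LT model and $\Theta(n^{7/9})$ in the IC model. A single seed attains these orders.*

*Proof.* The claimed order is $n^{1-2/(3r)}$.

For the upper bound, take $s=16n^{1/r}$ in Lemma 2, so that $H$ is empty. If $|S|>s$, the ratio is at most $n/s\le n^{1-1/r}$. Otherwise $\operatorname{vol}(S)\le4\kappa\sigma(S)$. Then (2) with $T=(n\kappa^2)^{1/3}$ bounds the ratio by $53T=O(n^{1-2/(3r)})$.

For the lower bound, take $G(\kappa,\ell,\ell^2,1)$ with $\kappa=\Theta(n^{1-1/r})$ and $\ell=\Theta(n^{1/(3r)})$. Choose the constants small enough that it has at most $n$ nodes. By Lemma 5, the hub covers $\Omega(\kappa\ell^3)=\Omega(n)$ relays in expectation. By Lemma 4, its influence is $O(\ell^2)=O(n^{2/(3r)})$. ∎

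## 4. Limits of the Solutions

We first consider seeds that are optimal for one objective and evaluate them by the other. We then analyze the degree-based heuristic.

### 4.1 Optimizing the Other Objective

For $1\le k\le n$, define
$$\Pi(n,k)=\min\Big\{\Big(\frac{n^{2r-1}}{k^{2r-2}}\Big)^{1/(2r+1)},\ \Big(\frac nk\Big)^{r/(r+1)}\Big\}.$$
The two terms meet at $k=n^{1/4}$ in the LT model and at $k=n^{1/5}$ in the IC model.

**Theorem 2.** *Let $1\le k\le n$ and $\lambda\in[0,1]$. In both models, on every undirected degree-normalized network with $n$ nodes, every influence-optimal $k$-set $S$ satisfies*
$$W^*_{\lambda,k}/W_\lambda(S)\le1+O(\lambda\,\Pi(n,k)).$$
*On some such network, this ratio is $\Omega(1+\lambda\,\Pi(n,k))$ for every influence-optimal $k$-set.*

*Proof.* For the upper bound, put $R=F_k^*/\sigma_k^*$. We have $W_\lambda(S)\ge\sigma_k^*$ and $W^*_{\lambda,k}\le\sigma_k^*+\lambda F_k^*$. So it suffices to prove $R=O(\Pi(n,k))$.

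Use Lemma 2 with $s=16\sigma_k^*/k\ge16$. The conclusion of part (b) is false for this $s$. Hence $|H|<100ks^2$, and $|H|<k$ whenever $k\le s$.

Let $S^*$ be a coverage-optimal $k$-set. Lemma 1(b) gives $F(S^*)\le|H|+s\kappa\,\sigma(S^*)$. Together with $F_k^*\le n$, this yields
$$R=O(s^r),\qquad R\le\frac{16n}{ks}.\tag{10}$$
We claim that also
$$R^3=O(ns^{2r-2}).\tag{11}$$
If $k>s$, multiply the square of the first bound in (10) by the second bound. If $k\le s$, the set $S^*\cup H$ has size at most $2s$ and influence at most $2\sigma_k^*$. By Lemma 2(a), its volume is at most $8\kappa\sigma_k^*$. Applying (2) to it with $T=(n\kappa^2)^{1/3}$ gives $R\le106T$, which proves (11).

Now substitute $s\le16n/(kR)$ into the first bound of (10) and into (11). We obtain $R^{r+1}=O((n/k)^r)$ and $R^{2r+1}=O(n^{2r-1}/k^{2r-2})$, as required.

For the lower bound, put $s=n/(k\,\Pi(n,k))\ge1$. The definition of $\Pi$ gives
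$$n=ks^r\min\{s,\sqrt{ks}\}.$$
In particular $\Pi(n,k)\le s^r$. The ratio is always at least one, so we may assume that $s$ exceeds a large constant.

Fix a small constant $\epsilon>0$. Obtain $q$, $\ell$ and $\kappa$ by rounding $ks$, $\min\{s,\sqrt q\}$ and $\epsilon s^{r-1}$ down to powers of two. Then $\epsilon n/12\le\kappa\ell q\le\epsilon n$, and $G(\kappa,\ell,q,k)$ has at most $n/2$ nodes. By Lemma 5, its $k$ hubs have coverage $\Omega(n)$. By Lemma 4, there is an integer $b=O(s)$ greater than the influence of each of its nodes.

Add $k$ disjoint stars with $b$ nodes each. They fit because $kb=O(n/s)$. Their centres have total influence $kb$. By subadditivity, a $k$-set containing any node outside the stars has smaller influence. Every influence-optimal set therefore lies in the stars, and has $W_\lambda\le kb$. The hubs have $W_\lambda=\Omega(\lambda n)$, so the ratio is $\Omega(\lambda n/(ks))=\Omega(\lambda\,\Pi(n,k))$. ∎

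Thus $1/\Pi(n,k)$ is the critical weight of informed nodes on these networks. If $\lambda\Pi\to0$, influence-optimal seeds are asymptotically optimal for $W_\lambda$. If $\lambda\Pi\to\infty$, they can lose an unbounded factor.

**Theorem 3.** *Over all undirected degree-normalized networks with $n$ nodes, all budgets $k$ and all coverage-optimal $k$-sets $S$, the maximum of $\sigma_k^*/\sigma(S)$ is $\Theta(n^{2/3})$ in the LT model and $\Theta(n^{7/9})$ in the IC model. These orders are attained at $k=1$.*

*Proof.* Since $\sigma_k^*\le F_k^*=F(S)$, the upper bound follows from Theorem 1.

For the lower bound, take the example of Theorem 1 on $n_0$ nodes. Its hub covers at least $cn_0$ relays in expectation, for an absolute $c>0$. Fix an integer $J>2/c$ and set $n_0=\lfloor n/(J+1)\rfloor$. Take $J$ copies, identify their hubs, and add a disjoint star with $n_0$ nodes.

The common hub has coverage at least $Jcn_0>2n_0$, and influence $O(n^{2/(3r)})$. Any other node of a copy activates the hub with probability at most $1/J$, since only that fraction of the hub's incoming arcs come from its copy. Its coverage is therefore at most $n_0+Jn_0/J=2n_0$. So the hub is the unique coverage-optimal seed, whereas the centre of the star has influence $n_0$. ∎

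### 4.2 Degree Based Heuristic Algorithm

Effective Degree Rank [15] starts from $S_0=\emptyset$. It then adds, $k$ times, a node $v\notin S_0$ that maximizes the effective degree $|N(v)\setminus N(S_0)|$. Let $\rho=F_k^*/F(S_0)$ be the approximation factor of its output.

**Theorem 4.** *On undirected degree-normalized networks with $n$ nodes, and for any rule of breaking ties:*

*(a) For each $k\le n^{1/3}$, the worst value of $\rho$ is $\Theta(n^{1/3})$ in both models.*

*(b) The worst value of $\rho$ over all budgets is $\Theta(n^{1/3})$ in the LT model and $\Theta(n^{2/5})$ in the IC model.*

*Proof.* Let $K=S_0\cup N(S_0)$ and $b=|K|/k\ge1$, and let $S^*$ be a coverage-optimal $k$-set. Then $F(S_0)\ge|K|$. The final effective degree of an unchosen node is at most each of the $k$ greedy gains, and these gains sum to $|N(S_0)|$. Hence every node has at most $b$ neighbours outside $N(S_0)$.

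*Step 1: $\rho=O(k+n^{1/3})$ in both models.* Fix $v\notin S_0$. For each $w\in N(v)\cap N(S_0)$, choose a neighbour $u_w\in S_0$, and exchange the states of the arcs $(v,w)$ and $(u_w,w)$. This preserves the distribution of the live arcs.

Consider a simple live path in the original configuration that starts with such an arc $(v,w)$. If it meets $S_0$, then $S_0$ activates its endpoint in the original configuration. Otherwise its later arcs are unaffected by the exchange, and $S_0$ activates its endpoint in the new configuration.

Let $B$ be the set of the remaining arcs leaving $v$, so $|B|\le b$. Every node other than $v$ that is covered by $v$ either lies in $C_B$ or is covered by $S_0$ in one of the two configurations. Lemma 1 with $S=\{v\}$ gives
$$F(v)\le1+2F(S_0)+14n^{1/3}b.$$
This also holds for $v\in S_0$. Summing over $S^*$ gives $\rho\le1+2k+14n^{1/3}$.

*Step 2: $\rho=O(n^{2/5})$ in both models.* The set $B$ of all arcs leaving $K\cup S^*$ has size at most $2|K|b$. Also $|C_B|\le|B|+b|A_B|$. By Lemma 1(a),
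$$F(S^*)\le F(K\cup S^*)\le2|K|(1+b+b^2).$$
Hence $\rho\le\min\{6b^2,n/(kb)\}=O((n/k)^{2/3})$. Use this bound for $k>n^{2/5}$, and Step 1 otherwise.

*Step 3: $\rho=O(n^{1/3})$ in the LT model.* We may assume $k>n^{1/3}$ by Step 1, and $|K|\le n^{2/3}$ because $\rho\le n/|K|$. Then $b$ and $t=\lceil\sqrt{|K|}\,\rceil$ are both $O(n^{1/3})$.

From $u\in K\setminus S_0$, follow live arcs backwards for at most $t$ steps. Stop with success on entering $S_0$, and with failure on leaving $K$ or revisiting a node. Let $p$ be the probability of success.

A step from $x$ succeeds with probability at least $1/d_x$, and fails with probability at most $(b+t)/d_x$. So the probability of failure is at most $(b+t)p$. Also $d_x\le|K|+b\le2t^2$, so the expected number of steps is at most $2t^2p$. The probability of using all $t$ steps is therefore at most $2tp$. It follows that $p\ge1/(1+b+3t)$.

Now condition on the arcs with heads outside $K$. They determine which nodes $K$ covers. For each such node, they also determine a node $u\in K$ whose activation suffices to cover it. Reaching $u$ from $S_0$ inside $K$ depends only on the other arcs. Thus $F(K)\le(1+b+3t)F(S_0)$.

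Finally, apply Lemma 1 with $S=K\cup S^*$, taking $B$ to be the arcs from $S^*\setminus K$ to $V\setminus S$. There are at most $kb=|K|$ of them. Splitting each live path from $S^*$ at its last node in $S$ gives
$$F(S^*)\le F(K)+k+\mathbb E|C_B|\le F(K)+k+14n^{1/3}|K|=O(n^{1/3})\,F(S_0).$$

*Step 4: $\rho=\Omega(n^{1/3})$ is attained for each $k\le n^{1/3}$ in both models.* Take $G(256,\ell,\ell^2,k)$ with $\ell=\Theta(n^{1/3})$, on at most $n/2$ nodes. By Lemma 5, its hubs have coverage $\Omega(n)$. Its maximum degree is $\Delta=O(\ell+\ell^2/k)$. Add $k$ disjoint stars with $\Delta+1$ leaves each. They have $O(n^{2/3})$ nodes in total, and the heuristic selects exactly their centres.

*Step 5: $\rho=\Omega(n^{2/5})$ is attained in the IC model.* Take $G(256,\ell,\ell^4,\ell^3)$ with $\ell$ large, and let $k=\ell^2$. Each hub has $512\ell$ relay neighbours. By Lemma 3, fix an integer constant $c\ge4$ such that
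$$\ell^2\chi(c\ell^3)/(c\ell^3-1)\le1.\tag{12}$$
Add a new clique with $c\ell^3$ nodes. Call $k$ of its nodes *gates*, and join every gate to every hub. Hub degrees now lie in $[\ell^2,2\ell^2]$.

Seeding all gates activates each hub directly with probability at least $1-e^{-1/2}>1/3$, independently of the arcs into relays. Given those arcs, each relay counted in Lemma 5 is covered as soon as one particular hub is active. Hence $F_k^*=\Omega(\ell^5)$.

We next bound the coverage of a single gate. Let $\beta_g$, $\beta_h$ and $D\alpha$ be the largest influences of a gate, a hub and a relay in the enlarged network. By comparison with the complete graph, a gate reaches each other node inside the new clique with probability at most $\chi(c\ell^3)/(c\ell^3-1)$. By (12), it reaches at most two gates there in expectation, counting itself.

Apply (1) to a gate with the new clique as the containing set, to a hub alone, and to a relay as in (8). We get
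$$\beta_g\le O(\ell)+2\ell\beta_h,\qquad\beta_h\le1+512\ell\alpha+\frac{\beta_g}{c\ell},\qquad128\alpha\le\frac32+\frac{\beta_h}{\ell^2}.$$
The first two inequalities give $\beta_h=O(1+\ell\alpha)$. For large $\ell$, the third then gives $\alpha=O(1)$. Hence $\beta_g=O(\ell^2)$.

The new clique and the hubs contain $O(\ell^3)$ nodes. Every node has only $O(\ell)$ neighbours among the relays and sinks. So one gate has coverage $O(\ell^3)+O(\ell)\beta_g=O(\ell^3)$.

The gates have the largest degree. Once one gate is chosen, every remaining effective degree is at most $c'\ell$ for an integer constant $c'$. Add $k-1$ disjoint stars with $c'\ell+1$ leaves each. The heuristic chooses one gate and then the centres of these stars, so $F(S_0)=O(\ell^3)$. The whole network has $\Theta(\ell^5)$ nodes. Taking $\ell=\Theta(n^{1/5})$ gives $\rho=\Omega(\ell^2)=\Omega(n^{2/5})$. ∎

## 5. Conclusion

For undirected degree-normalized networks, we determined the order of the largest gap between information coverage and influence spread in the LT and IC models. We also found the worst-case cost of ignoring informed nodes for every budget and every $\lambda\in[0,1]$, and the worst-case factor of Effective Degree Rank. All the lower bounds are built from one family of networks, which combines a sparse relay graph with absorbing cliques. We have not determined the dependence on $k$ in Theorem 3, or the factor of the heuristic at each individual budget above $n^{1/3}$.
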